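\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\epsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\algrule}{\noindent\rule{\textwidth}{0.4pt}}

\begin{document}
\title{Sharp Measurement Thresholds for Quasi-Orthogonal\\ Matching Pursuit and All Pursuits of Order $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Quasi-orthogonal matching pursuit (QOMP) selects in each iteration the $k$ columns that jointly best fit the residual. We determine what joint selection gains for an $m\times n$ Gaussian matrix and sparsity $s=o(n)$. For signals with entries of equal magnitude, QOMP has a sharp threshold at
$m=2k\log(n/s)/\log\frac{s}{s-k}$.
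Above it, $\lceil s/k\rceil$ iterations find almost all of the support. Below it, almost none of the support is found by any algorithm that repeatedly selects the $k$-tuple maximizing an arbitrary, adaptively chosen score, even one that selects far more than $m$ columns. For every signal and noise level we give a formula for the smallest error that these algorithms can reach, and we show that a version of QOMP attains it. As $k$ goes from $1$ to $s$, the thresholds cross the whole gap between single-column greedy methods and the information-theoretic limit.
\end{abstract}

\section{Introduction}
Let $\Phi\in\mathbb{R}^{m\times n}$ be a sensing matrix with columns $\phi_1,\dots,\phi_n$, and let $x\in\mathbb{R}^n$ have support $S$ of size $s$. The task is to recover $x$ from
\[
b=\Phi x+\sigma z,\qquad \sigma\ge0,
\]
where the entries of $\Phi$ and $z$ are independent $\mathcal N(0,1/m)$ variables. Indices in $S$ are \emph{correct} and the others are \emph{wrong}. The signal is \emph{flat} if its nonzero entries have equal magnitude.

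Write $P_K$ for the orthogonal projection onto the span of the columns indexed by $K$, and $r_T=P_T^\perp b$ for the residual after a set $T$ has been selected. If $r_T\neq0$ and $K\cap T=\emptyset$, put
\[
p_T(K)=\frac{\|P_Kr_T\|^2}{\|r_T\|^2},\qquad g_T(K)=-\log\bigl(1-p_T(K)\bigr).
\]
We call $g_T(K)$ the \emph{gain} of $K$. Orthogonal matching pursuit (OMP) adds the single column of largest gain. Generalized OMP (GOMP) \cite{GOMP} adds several columns, ranked by their separate gains. Lai and Shen \cite{LS} proposed to add the pair of largest joint gain, and suggested the following extension to $k$-tuples.

\algrule\\
\textbf{Algorithm 1:} Quasi-Orthogonal Matching Pursuit (QOMP) of order $k$\\[-1.2ex]
\algrule\\
\textbf{Input:} $\Phi$, $b$, $k$. \quad\textbf{Initialization:} $T=\emptyset$.\\
\hspace*{1em}\textbf{while} $r_T\ne0$ and $|T|+k\le m$\\
\hspace*{3em}choose $K\subseteq T^c$ with $|K|=k$ that maximizes $g_T(K)$, and set $T=T\cup K$;\\
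\hspace*{1em}\textbf{end}\\
\textbf{Output:} $\hat x_T=\Phi_T^\dagger b$ and $\hat x_{T^c}=0$.\\[-1.2ex]
\algrule

\medskip
In their experiments pairs beat OMP and GOMP, by a margin that grew with $n$. They asked for which $m$ and $n$ this happens, whether accuracy increases with $k$, and when $\lceil s/2\rceil$ iterations are enough. Their recovery theorem assumes a coherence bound that requires $m\gg s^2$. OMP also succeeds under that bound \cite{Tropp}, so the theorem does not separate the two algorithms.

For Gaussian matrices, Tropp and Gilbert \cite{TG} proved that OMP succeeds with $O(s\log n)$ measurements. Fletcher and Rangan \cite{FR} sharpened this to $(2+o(1))s\log(n-s)$. With $O(s)$ iterations, $O(s\log(n/s))$ measurements suffice \cite{Zhang}. The benchmark for efficient methods is the threshold $2s\log(n/s)$ of $\ell_1$ minimization \cite{DT}; Takeuchi \cite{Tak} found the threshold of Bayesian approximate message passing on the same scale. Exhaustive search needs fewer measurements, and its threshold was determined in \cite{JKR,RXZ}. Inside the gap there are obstructions for local search and Markov chains \cite{GZ,CSZ} and for low-degree polynomials \cite{FP}. We know of no earlier result that gives the number of measurements as a function of how many columns are chosen jointly.

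We determine this number, both for QOMP and for the best possible selection rule.

\begin{definition}\label{def}
A \emph{pursuit of order $k$} is given $b$ and a random seed, and works in rounds. In each round it either halts or chooses a measurable score $\psi(K,\Phi_K)\in[-\infty,\infty]$ for the sets $K\subseteq\{1,\dots,n\}$ with $0\le|K|\le k$. It then \emph{receives} the set of highest score, together with its columns. Ties are broken by a fixed order. The score may depend in any way on $b$, the seed and everything received before. The output $\hat x$ is supported on the received indices. The pursuit has \emph{budget} $N$ if it is halted just before any round that would bring the number of distinct received indices above $N$.
\end{definition}

No limit is placed on computation. Algorithm 1 has order $k$. OMP, GOMP, orthogonal least squares, regularized and stagewise OMP, CoSaMP, subspace pursuit and iterative hard thresholding all have order $1$, since the $M$ largest correlations can be requested in $M$ rounds. For methods that discard columns, the budget counts every column that was ever a candidate.

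To state the answer, order the nonzero entries as $|x_{(1)}|\ge\dots\ge|x_{(s)}|$ and put
\[
L=\log(n/s),\qquad \beta=2L/m,\qquad E_j=\sigma^2+\sum_{i>j}x_{(i)}^2\quad(0\le j\le s).
\]
For $\gamma>0$, let $J=J_k(\gamma)$ be the least $j\le s$ such that
\begin{equation}\label{stall}
E_{j+u}>e^{-\gamma u}E_j\qquad\text{for all }1\le u\le\min(k,s-j),
\end{equation}
and let $\cE_k(\gamma)=E_J$. Our main result (Theorems \ref{upper} and \ref{lower}) is the following.
\begin{quote}
\emph{The smallest value of $\sigma^2+\|\hat x-x\|^2$ that a pursuit of order $k$ and budget $s(n/s)^{o(1)}$ can reach is asymptotically $\cE_k(\beta)$, up to an arbitrarily small relative change in $\beta$.}
\end{quote}
In particular, the threshold for exact recovery without noise is
\begin{equation}\label{mk}
m_k(x)=2L\max_{0\le j<s}\ \min_{1\le u\le\min(k,s-j)}\frac{u}{\log(E_j/E_{j+u})},
\end{equation}
where $u/\infty=0$. For $\sigma=0$ and $k<s$, flat signals are the hardest, and their threshold is
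\begin{equation}\label{mstar}
m_k^*=\frac{2k\log(n/s)}{\log\bigl(s/(s-k)\bigr)}.
\end{equation}
Algorithm 1 attains \eqref{mstar} on flat signals (Theorem \ref{flat}). For general signals we use a variant that runs OMP while OMP makes progress, and turns to larger tuples only when it stalls. Given $\gamma>0$ and $h\in(0,\infty]$, call a nonempty $K\subseteq T^c$ \emph{good} if $g_T(K)\ge\gamma|K|$. Call $K$ \emph{reachable} if it can be ordered so that every initial segment $K'$ has $g_T(K')\ge\gamma|K'|-h$.

\algrule\\
\textbf{Algorithm 2:} Escalating QOMP\\[-1.2ex]
\algrule\\
\textbf{Input:} $\Phi$, $b$, $k$, $\gamma$, $h$. \quad\textbf{Initialization:} $T=\emptyset$.\\
\hspace*{1em}\textbf{while} $r_T\ne0$\\
\hspace*{3em}\textbf{if} some singleton is good, let $K$ be the singleton of largest gain;\\
\hspace*{3em}\textbf{else} scan the reachable sets of size at most $k$, by size and then lexicographically,\\
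\hspace*{5em}until one has a good subset, and let $K$ be an inclusion-minimal good subset of it;\\
\hspace*{5em}if none has a good subset, leave the loop;\\
\hspace*{3em}$T=T\cup K$;\\
\hspace*{1em}\textbf{end}\\
\textbf{Output:} $\hat x_T=\Phi_T^\dagger b$ and $\hat x_{T^c}=0$.\\[-1.2ex]
\algrule

\medskip
For $h=\infty$ the second branch takes the first good set in a fixed order, so Algorithm 2 is a pursuit of order $k$. A finite $h$ serves only to shorten the search. The algorithm knows neither $\sigma$ nor the magnitudes of the entries.

Several ingredients have precedents. Ratios of an entry to the remaining energy govern successive decoding in \cite{FRG,JB}. Searching over $k$-tuples trades time for signal strength in sparse PCA \cite{DKWB}. Our lower bound combines a change of measure, as in information-theoretic converses \cite{SC}, with the deletion of unselected columns. The deletion step is akin to sample compression \cite{LW} and to the restricted run in \cite{TG}. The term ``stopping set'' comes from coding theory \cite{Di}. The reachability rule is a form of Fano's metric for sequential decoding \cite{Fano}, and tree searches for sparse recovery appear in \cite{KE,MMP}.

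Section 2 treats Algorithm 1 without noise, then Algorithm 2 at any noise level, and then the lower bound. Section 3 bounds the cost of Algorithm 2 and evaluates the thresholds. Section 4 discusses the scope of the results.

\section{Theoretical Analysis of Recovery}
Throughout, $n\to\infty$. The numbers $m,s,k,\sigma$ and the nonzero values of $x$ may depend on $n$ in any way, subject to
\begin{equation}\label{regime}
1\le k\le s=o(n),\qquad c_0^{-1}\le \frac{m}{sL}\le c_0
\end{equation}
for an arbitrary fixed $c_0$. Bounded $s$ is allowed. Thus $L\to\infty$, $s=o(m)$ and $\beta\asymp1/s$. We fix $\eps\in(0,1/2)$ and put $\zeta=L^{-1/5}$. Constants $c,C>0$ depend only on $c_0$ and $\eps$, and inequalities are asserted for large $n$. ``With high probability'' means with probability tending to one. We treat the noise as a column that cannot be selected, by setting $\phi_0=z$ and $x_0=\sigma$.

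\subsection{Signal Recovery in the Noiseless Setting}
We begin with two lemmas, valid for all $\sigma\ge0$. The first is standard and is proved in Appendix A.

\begin{lemma}\label{rip}
With high probability, for every set $F$ of $f\le2s$ wrong indices, the set $\Lambda=\{0\}\cup S\cup F$ satisfies
\[
\|\Phi_\Lambda^\top\Phi_\Lambda-I\|\le\delta(f):=\zeta+C\sqrt{f/s}.
\]
\end{lemma}

The second says that wrong columns earn a gain of at most about $\beta$ each, however they are chosen. A \emph{triple} $(T,U,V)$ consists of disjoint index sets with $U\subseteq S$ and $V\cap S=\emptyset$. Put
\[
G(T,U,V)=\log\frac{\|P_U^\perp r_T\|^2}{\|P_{U\cup V}^\perp r_T\|^2}=g_T(U\cup V)-g_T(U),
\]
with $G=0$ if $P_U^\perp r_T=0$. A \emph{chain} is a sequence of triples $(T_w,U_w,V_w)$, $1\le w\le W$, with $T_w\cup U_w\cup V_w\subseteq T_{w+1}$ for $w<W$. We write $G_w=G(T_w,U_w,V_w)$.

\begin{lemma}\label{chain}
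With high probability, every chain that involves $f\le 2s$ wrong indices in all satisfies
\[
\sum_{w=1}^W(G_w-\zeta)_+\le\beta f .
\]
\end{lemma}

\begin{proof}
Let $\theta=m/2-2s$. Fix a triple with $u=|U|$ and $1\le v=|V|\le2s$, and condition on all columns outside $V$. Then $P_U^\perp r_T$ is a fixed vector in a space of dimension $m-u$, in which $P_U^\perp\Phi_V$ spans a uniformly random $v$-dimensional subspace. Unless that vector is zero, $e^{-G}$ has the law $\mathrm{Beta}(a,v/2)$ with $a=(m-u-v)/2\ge(m-3s)/2$. This law stochastically dominates $\mathrm{Beta}(a,v)$, so
\begin{equation}\label{mgf}
\mathbb{E}\bigl[e^{\theta G}\mid \phi_i,\ i\notin V\bigr]\le\prod_{i=0}^{v-1}\frac{a+i}{a+i-\theta}\le(m/s)^v .
\end{equation}
The bound is trivial if $v=0$ or $P_U^\perp r_T=0$. In a fixed chain, $G_1,\dots,G_{w-1}$ do not depend on $\Phi_{V_w}$. Applying \eqref{mgf} for $w=W,\dots,1$ gives $\mathbb{E}\exp(\theta\sum_wG_w)\le(m/s)^{2s}$.

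The set $F$ of wrong indices can be chosen in at most
\begin{equation}\label{count}
\binom nf\le e^{fL}\frac{s^f}{f!}
\end{equation}
ways. Given $F$, a chain is determined by $2W$ nested subsets of $S\cup F$, which leaves at most $(2W+1)^{3s}\le e^{6sW}$ choices. By Markov's inequality, the probability that some chain has $\theta\sum_wG_w>fL+Ws\sqrt L$ is at most
\[
\sum_{W\ge1}e^s\,(c_0L)^{2s}\,e^{6sW-Ws\sqrt L}\longrightarrow0 .
\]
Since $\theta=(1-O(1/L))m/2$ and $\beta f\le C$, with high probability every chain has $\sum_wG_w\le\beta f+\zeta W$. Apply this to the subchain formed by the terms with $G_w>\zeta$.
\end{proof}

Let $\Omega$ be the event on which the conclusions of both lemmas hold. The proofs of Theorems \ref{flat} and \ref{upper} are deterministic arguments on $\Omega$.

\begin{theorem}\label{flat}
Let $\sigma=0$, let $x$ be flat, and suppose $k<s$ and $m\ge(1+\eps)m_k^*$. With high probability, Algorithm 1 selects all but $o(s)$ of the correct indices within $\lceil s/k\rceil$ iterations. If $k$ is bounded, it returns $x$ exactly after $\lceil s/k\rceil+o(s)$ iterations. If $s$ is bounded, it returns $x$ exactly after $\lceil s/k\rceil$ iterations.
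\end{theorem}

\begin{proof}
Scale so that $|x_i|=1$ on $S$. After $t$ iterations let $R_t$ be the set of missing correct indices, $d_t=|R_t|$, $f_t$ the number of wrong indices selected, $r_t$ the residual and $\rho_t=\|r_t\|^2$. Lemma \ref{rip} with $f=0$, and Lemma \ref{chain} for the single triple $(\emptyset,T\cap S,T\setminus S)$, give
\begin{equation}\label{rho}
e^{-\beta f_t-3\zeta}d_t\le\rho_t\le e^{\zeta}d_t\qquad\text{as long as }f_t\le2s.
\end{equation}
Suppose $d_t>0$. Since $\rho_t=\langle r_t,\Phi_{R_t}x_{R_t}\rangle$, we have $\|\Phi_{R_t}^\top r_t\|^2\ge\rho_t^2/d_t$. The $j=\min(k,d_t)$ largest of these correlations form a set $B$ with $\|P_Br_t\|^2\ge e^{-\zeta}j\rho_t^2/d_t^2$. The selected tuple does at least as well. Writing $y_t=\beta f_t+4\zeta$, we obtain from \eqref{rho}
\begin{equation}\label{progress}
\rho_{t+1}\le\rho_t\Bigl(1-e^{-y_t}\frac{\min(k,d_t)}{d_t}\Bigr).
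\end{equation}

Put $t^*=\lceil s/k\rceil$, and note that $f_t\le kt\le 2s$ for $t\le t^*$. Fix $\eta>0$. Let $t_1$ be the smaller of $t^*-1$ and the first $t$ with $d_t<k+\eta s$. Put $H_t=\log(d_t/\rho_t)$ and $v_t=f_{t+1}-f_t$. For $t<t_1$, the identity $d_{t+1}=d_t-k+v_t$ and \eqref{progress} give
\[
H_{t+1}-H_t\ge\log\Bigl(1+\frac{v_t}{d_t-k}\Bigr)-\log\Bigl(1+\frac{(1-e^{-y_t})k}{d_t-k}\Bigr)
\ge\frac{v_t}{k}\log\frac{s}{s-k}-\frac{k\,y_t}{\eta s}.
\]
The last step uses $d_t\le s$ and concavity in $v_t\in[0,k]$. The hypothesis on $m$ says that $k^{-1}\log\frac s{s-k}\ge(1+\eps)\beta$, and \eqref{rho} gives $H_t-H_0\le y_t$. Summing, we get
\[
\eps\,y_t\le8\zeta+\frac{k}{\eta s}\sum_{i<t}y_i\qquad(t\le t_1).
\]
By the discrete Gronwall inequality, $y_{t_1}\le(8\zeta/\eps)e^{2/(\eps\eta)}=o(1)$. Hence $f_{t_1}=o(s)$.

Because $d_t=s-kt+f_t$, both cases in the definition of $t_1$ now give $d_{t_1}\le k+\eta s$. By \eqref{rho} and \eqref{progress}, $\rho_{t_1+1}\le2\eta s$. By \eqref{rho} again, $d_{t^*}\le d_{t_1+1}\le C\eta s$. As $\eta$ is arbitrary, $d_{t^*}=o(s)$. For bounded $s$ this means $d_{t^*}=0$.

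Finally let $k$ be bounded. We have $f_{t^*}\le k+d_{t^*}\le s+o(s)$. While $f_t\le2s$ and $d_t>0$, we have $cd_t\le\rho_t\le2d_t$ and $\rho_{t+1}\le(1-c/d_t)\rho_t$. So $Cd_t$ further iterations halve $d_t$, and $2Cd_{t^*}=o(s)$ iterations bring it to zero. They add only $o(s)$ indices, so the condition $f_t\le2s$ persists. Once $S\subseteq T$, least squares returns $x$, since $\Phi_T$ almost surely has full column rank.
\end{proof}

\subsection{Signal Recovery in the Noisy Setting}
Now $x$ and $\sigma\ge0$ are arbitrary. For $R\subseteq S$ put $E(R)=\sigma^2+\|x_R\|^2$. Call $R$ a \emph{$\gamma$-stopping set} if
\[
E(R\setminus B)>e^{-\gamma|B|}E(R)\qquad\text{for all }B\subseteq R\text{ with }1\le|B|\le k.
\]

\begin{lemma}\label{stop}
The positions of $x_{(J+1)},\dots,x_{(s)}$, where $J=J_k(\gamma)$, form a $\gamma$-stopping set that contains every other one. Hence $\cE_k(\gamma)$ is the largest value of $E(R)$ over $\gamma$-stopping sets.
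\end{lemma}

\begin{proof}
Label $S$ by $1,\dots,s$ in order of decreasing magnitude. Removing $u$ elements from $\{J+1,\dots,s\}$ leaves energy at least $E_{J+u}$, so this set is stopping by \eqref{stall}.

Now let $R$ have least element $j+1\le J$. Take the least $u$ that violates \eqref{stall} at $j$. Put $B=R\cap\{j+1,\dots,j+u\}$ and $a=u-|B|<u$. By minimality, $E_{j+a}\ge e^{-\gamma a}E_j\ge e^{\gamma|B|}E_{j+u}$. Therefore
\[
\|x_B\|^2\ge E_{j+a}-E_{j+u}\ge(e^{\gamma|B|}-1)E_{j+u}\ge(e^{\gamma|B|}-1)E(R\setminus B),
\]
and $R$ is not stopping.
\end{proof}

We shall use one consequence of Lemma \ref{rip} twice. If $B\subseteq S\setminus T$ and $g_T(\{i\})\le\lambda$ for all $i\in B$, then $(\phi_i^\top r_T)^2\le(1+\zeta)\lambda\|r_T\|^2$ for these $i$, and so
\begin{equation}\label{single}
p_T(B)\le(1+3\zeta)\lambda|B|.
\end{equation}

The next lemma is the main step. Lemma \ref{chain} loses $\zeta$ per term, which can exceed the gain of one iteration. We therefore group the iterations into windows before applying it.

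\begin{lemma}\label{few}
Let $\gamma=(1+\eps)\beta$. On $\Omega$, Algorithm 2 selects $o(s)$ wrong indices in its whole run.
\end{lemma}

\begin{proof}
Suppose iteration $t=0,1,\dots$ adds $K(t)$ to $T(t)$. Define its \emph{level} $\lambda(t)$ to be the gain of $K(t)$ in the first branch, and $\gamma$ in the second. In both cases $\lambda(t)\ge\gamma$ and
\begin{equation}\label{level}
g_{T(t)}(K(t))\ge\lambda(t)|K(t)|,\qquad g_{T(t)}(K')\le\lambda(t)|K'|\quad\text{if $|K'|=1$ or $K'\subsetneq K(t)$}.
\end{equation}
Put $a(t)=|T(t)\cap S|$ and $f(t)=|T(t)\setminus S|$. We shall fix a large $A$, then a small $\xi>0$, then a small $\eta>0$. We claim that
\[
f(t)\le\xi s\,e^{A(a(t)/s-1)}\qquad\text{for all }t .
\]
This proves the lemma, since $\xi$ can be taken arbitrarily small. Suppose the claim first fails at $t=\tau$, and put $f=f(\tau)$. Then
\begin{equation}\label{first}
\xi e^{-A}s\le f\le2s,\qquad f(t)\le\min\bigl(\xi s,\ f\,e^{-A(a(\tau)-a(t))/s}\bigr)\quad(t<\tau).
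\end{equation}
The levels of iterations $0,\dots,\tau-1$ are finite. Indeed, an infinite level ends the run, while iteration $\tau-1$ selects a wrong index, and a wrong singleton has finite gain by Lemma \ref{chain}.

\emph{Step 1: windows.} Split these iterations into consecutive windows as follows. A window starts at the first iteration not yet used; call its level $\lambda_w$. We append the next iteration as long as its level is at least $(1-\eta)\lambda_w$ and the enlarged window selects at most $\eta/\lambda_w$ indices.

Let $T_w$ be the selected set at the start of window $w$, with $a_w$ correct and $f_w$ wrong indices. Let $U_w$ and $V_w$ be the correct and wrong indices that the window adds. Write $u_w,v_w$ for their sizes and $\ell_w=u_w+v_w$. These triples form a chain, with $\sum v_w=f$ and $\sum\ell_w\le3s$.

Put $D_w=1/\lambda_w\le1/\gamma\le Cs$. Every window except the last has $D_w\le(1-\eta)D_{w+1}$ or $D_w\le(\ell_w+\ell_{w+1})/\eta$. Hence $\sum D_w\le(1-\eta)\sum D_w+6s/\eta+Cs$, which gives
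\begin{equation}\label{sumD}
\sum_wD_w\le Cs/\eta^2 .
\end{equation}

\emph{Step 2: the gain of the wrong indices in a window.} We show that
\begin{equation}\label{window}
G_w\ge\lambda_w(v_w-e_w),\qquad e_w:=C(\eta+f_w/s)\ell_w .
\end{equation}
For a window of one iteration, \eqref{level} gives $G_w\ge\lambda_wv_w$. Consider a longer window, drop the subscript $w$ from $T,U,V,u,\ell,\lambda$, and put $K=U\cup V$. Here $\lambda\ell\le\eta$. Each iteration reduces $\log\|r\|^2$ by at least its gain, so
\[
\|r_T\|^2-\|r_{T\cup K}\|^2\ge\bigl(1-e^{-(1-\eta)\lambda\ell}\bigr)\|r_T\|^2\ge(1-2\eta)\lambda\ell\,\|r_T\|^2 .
\]
With $q=\Phi_K^\top r_T$, the left side equals $q^\top(\Phi_K^\top P_T^\perp\Phi_K)^{-1}q$, whereas $\|P_Kr_T\|^2=q^\top(\Phi_K^\top\Phi_K)^{-1}q$.

To compare these, let $\delta=\delta(f_w+v_w)$. Since $v_w\le\eta/\gamma\le C\eta s$, we have $\delta^2\le C(\eta+f_w/s)$. In particular $\delta\le1/4$ for small $\xi$ and $\eta$. By Lemma \ref{rip},
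\[
\Phi_K^\top P_T\Phi_K\preceq\frac{\delta^2}{1-\delta}I\preceq4\delta^2\,\Phi_K^\top\Phi_K .
\]
It follows that $p_T(K)\ge(1-4\delta^2)(1-2\eta)\lambda\ell$. On the other hand, \eqref{single} and \eqref{level} give $p_T(U)\le(1+3\zeta)\lambda u<1$. Since $G_w\ge p_T(K)-p_T(U)$, this proves \eqref{window}.

\emph{Step 3: summation.} By \eqref{window} and $\lambda_w\ge\gamma$,
\[
(G_w-\zeta)_+\ge\lambda_w(v_w-e_w-\zeta D_w)_+\ge\gamma(v_w-e_w-\zeta D_w).
\]
Summing, and using Lemma \ref{chain} and \eqref{sumD}, we get
$\frac{\eps}{1+\eps}f\le\sum_we_w+C\zeta s/\eta^2$.
By \eqref{first}, $\sum_wf_wv_w\le\xi sf$. Also, a left Riemann sum of an increasing function is at most its integral, so
\[
\sum_wf_wu_w\le f\sum_we^{-A(a(\tau)-a_w)/s}u_w\le f\int_0^{a(\tau)}e^{-A(a(\tau)-a)/s}\,da\le\frac{fs}{A}.
\]
Dividing by $f\ge\xi e^{-A}s$ yields
\[
\frac{\eps}{1+\eps}\le C\Bigl(\frac1A+\xi\Bigr)+\frac{Ce^A}{\xi}\Bigl(\eta+\frac{\zeta}{\eta^2}\Bigr).
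\]
With $A,\xi,\eta$ chosen in this order, this is false for large $n$.
\end{proof}

\begin{theorem}\label{upper}
Run Algorithm 2 with $\gamma=(1+\eps)\beta$ and $\gamma^2k^2/8+\eps\le h\le\infty$. For every $x$ and $\sigma\geq0$, with high probability it selects $o(s)$ wrong indices and
\[
\sigma^2+\|\hat x-x\|^2\le(1+o(1))\,\cE_k\bigl((1+2\eps)\beta\bigr).
\]
\end{theorem}

\begin{proof}
Let $T$ be the final set, and put $R=S\setminus T$, $E=E(R)$ and $\gamma'=(1+2\eps)\beta$. By Lemma \ref{few}, Lemma \ref{rip} applies to $\{0\}\cup S\cup T$ with $\delta=o(1)$. Let $y=\Phi_Rx_R+\sigma z$. Since $r_T=\Phi(x-\hat x)+\sigma z=P_T^\perp y$,
\[
(1-\delta)\bigl(\sigma^2+\|\hat x-x\|^2\bigr)\le\|r_T\|^2\le\|y\|^2\le(1+\delta)E.
\]
So it suffices to derive a contradiction from $E>0$ and $(1-\eta)E\ge\cE_k(\gamma')$, for any small fixed $\eta>0$.

For $B\subseteq R$ put $\omega(B)=\|x_B\|^2/E$ and $y'=y-\Phi_Bx_B$. Lemma \ref{rip} gives $\|P_Ty\|,\|P_By'\|\le2\delta\sqrt E$. Thus $r_T$ is within $2\delta\sqrt E$ of $y$, and $P_B^\perp r_T$ is within $4\delta\sqrt E$ of $y'$. Consequently $r_T\ne0$, and
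\begin{equation}\label{ideal}
p_T(B)=\omega(B)+o(1)\qquad\text{uniformly over }B\subseteq R .
\end{equation}
As the algorithm has stopped with $r_T\neq0$, no singleton is good and no reachable set of size at most $k$ is good.

By Lemma \ref{stop}, no $R'\subseteq R$ with $E(R')>(1-\eta)E$ is $\gamma'$-stopping. We can therefore remove disjoint nonempty sets $B_1,B_2,\dots$ from $R$, each of size at most $k$, until the energy falls to $(1-\eta)E$ or below. They satisfy
\[
\omega(B_i)\ge(1-\eta)\bigl(1-e^{-\gamma'|B_i|}\bigr),\qquad\sum_i\omega(B_i)\ge\eta .
\]

Suppose first that $\omega(B_i)<\eta$ for all $i$. Then $\gamma'|B_i|\le2\eta$, so $\omega(B_i)\ge(1-2\eta)\gamma'|B_i|$. For the union $B$ of the $B_i$, \eqref{ideal} gives $p_T(B)\ge(1-\eta)\omega(B)\ge(1-3\eta)\gamma'|B|$. For small $\eta$ this contradicts \eqref{single} with $\lambda=\gamma$.

Otherwise $\omega(B_i)\ge\eta$ for some $i$. Put $u=|B_i|$, and let $B$ index the $u$ entries of $x_R$ of largest magnitude. By \eqref{ideal},
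\[
p_T(B)\ge(1-\eta)\omega(B)\ge(1-2\eta)(1-e^{-\gamma'u})\ge1-e^{-\gamma u}.
\]
The last inequality holds for small $\eta$, because $\gamma'/\gamma>1$ is fixed and $\gamma u\le C$. So $B$ is good. Its $j$ largest entries form a set $B'$ with $\omega(B')\ge\frac ju\omega(B)\ge\frac ju(1-e^{-\gamma u})$. Hoeffding's lemma states that $1-t+te^{-a}\le e^{-ta+a^2/8}$ for $0\le t\le1$. Together with \eqref{ideal} and $\gamma j\le C$, it gives
\[
1-p_T(B')\le e^{-\gamma j+\gamma^2k^2/8}+o(1)\le e^{-\gamma j+h}.
\]
So $B$ is also reachable, which is a contradiction.
\end{proof}

\subsection{The Lower Bound for Pursuits of Order $k$}
A pursuit could have the support built into its scores, so a lower bound must hide it. We say that $x$ is \emph{randomly placed} if it is a uniformly random permutation of a fixed vector, independent of $\Phi$, $z$ and the seed. The pursuit may know that vector and $\sigma$.

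\begin{theorem}\label{lower}
Let $x$ be randomly placed, let $\gamma=(1-\eps)\beta$, and let $R$ be the largest $\gamma$-stopping set. For every pursuit of order $k$ with budget $N\le s(n/s)^{\eps/2}$, with high probability the set $T$ of received indices satisfies $\|x_{R\cap T}\|^2\le o(1)E(R)$. In particular,
\[
\sigma^2+\|\hat x-x\|^2\ge(1-o(1))\,\cE_k\bigl((1-\eps)\beta\bigr).
\]
\end{theorem}

\begin{proof}
In this proof we label the nonzero values $x_1,\dots,x_s$ and let $\pi(i)$ be the position of $x_i$. Then $\pi$ is a uniformly random injection, and $R$ is a fixed set of labels. We may assume $R\ne\emptyset$. Put $E=E(R)$ and $\omega(D)=\|x_D\|^2/E$ for $D\subseteq R$. Fix a small $\eta>0$. We must show that, with high probability, the received labels in $R$ never reach total weight $\omega\ge\eta$.

\emph{Step 1: the first crossing.} Suppose they do. Let $D$ be the set of labels in $R$ received up to and including the first round in which this happens. Then $D$ is a disjoint union
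\begin{equation}\label{cross}
D=D_0\cup B,\qquad 1\le|B|\le k,\qquad\omega(D_0)<\eta\le\omega(D).
\end{equation}
Consider any $D\subseteq R$ of this form. Since $R$ is stopping, each label has weight at most $\gamma$. Thus $|D|\ge\eta/\gamma$, and $y:=\omega(D_0)\le\gamma|D_0|$. With $a=\gamma|B|\le C$, the stopping property also gives $1-\omega(D)\ge e^{-a}-y>0$. Using $e^ay\le y+C\eta a$, we get
\begin{equation}\label{info}
I(D):=\log\frac{E}{E(R\setminus D)}\le a-\log(1-e^ay)\le(1+C\eta)(a+y)\le(1+C\eta)\gamma|D|.
\end{equation}

\emph{Step 2: deleting columns.} For a fixed $D$, define the \emph{$D$-run} to be the same pursuit, except that sets meeting $\pi(R\setminus D)$ are excluded from every maximization. Let $\mathcal A_D$ be the event that the $D$-run receives all of $\pi(D)$ within its budget.

Removing candidates that do not win a maximization does not change the winner. So if the true run crosses with the set $D$, then by induction on the rounds the $D$-run agrees with it through the crossing, and $\mathcal A_D$ occurs. It is therefore enough to bound $\sum_D\mathbb P(\mathcal A_D\cap\Omega)$ over the sets of the form \eqref{cross}.

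\emph{Step 3: change of measure.} The event $\mathcal A_D$ is determined by $\pi$, the seed, the columns of $\Phi$ outside $\pi(R\setminus D)$, and
\[
b'=b-\sum_{i\in\{1,\dots,s\}\setminus R}x_i\phi_{\pi(i)} .
\]
Given the first three, $b'$ is Gaussian with mean $\mu=\sum_{i\in D}x_i\phi_{\pi(i)}$ and covariance $E(R\setminus D)I/m$. Let $\mathbb Q$ be the law of the same data under which $b'$ is instead $\mathcal N(0,EI/m)$, independently of the first three. Then
\[
\log\frac{d\mathbb P}{d\mathbb Q}=\frac m2\Bigl(I(D)+\frac{\|b'\|^2}{E}-\frac{\|b'-\mu\|^2}{E(R\setminus D)}\Bigr).
\]
On $\Omega$ both fractions lie in $[1-\zeta,1+\zeta]$, by Lemma \ref{rip}. Hence
\[
\mathbb P(\mathcal A_D\cap\Omega)\le e^{mI(D)/2+\zeta m}\,\mathbb Q(\mathcal A_D).
\]
Under $\mathbb Q$, condition on the positions of all labels outside $D$. The positions of $D$ are then uniform among the remaining ones. They are independent of the seed, of $b$ and of the columns outside $\pi(R\setminus D)$, and hence of the whole $D$-run. That run receives at most $N$ indices, so
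\[
\mathbb Q(\mathcal A_D)\le\Bigl(\frac N{n-s}\Bigr)^{|D|}\le\bigl(2e^{-(1-\eps/2)L}\bigr)^{|D|}.
\]

\emph{Step 4: summation.} We have $m\gamma/2=(1-\eps)L$ and $L|D|\ge\eta m/2$. For small $\eta$, \eqref{info} therefore gives
\[
\mathbb P(\mathcal A_D\cap\Omega)\le e^{-\eps L|D|/4+\zeta m}\le e^{-\eps\eta m/8+\zeta m}.
\]
There are at most $2^s=e^{o(m)}$ sets $D$, so the sum tends to zero. The last assertion follows from Lemma \ref{stop}, because $\hat x$ vanishes outside $T$.
\end{proof}

Combining the two bounds gives the thresholds stated in the introduction.

\begin{theorem}\label{threshold}
The following statements hold with high probability.
\begin{enumerate}
\item[(a)] If $m\ge(1+2\eps)m_k(x)$, then Algorithm 2, run as in Theorem \ref{upper}, has $\|\hat x-x\|\le o(1)\sigma$. For $\sigma=0$ it returns $x$ exactly.
\item[(b)] If $\sigma=0$, $x$ is randomly placed and $m\le(1-2\eps)m_k(x)$, then any given pursuit of order $k$ with budget $s(n/s)^{\eps/2}$ fails to return $x$. If $x$ is flat, it receives only $o(s)$ correct indices.
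\end{enumerate}
Moreover, for $\sigma=0$ and $k<s$ we have $m_k(x)\le m_k^*$, with equality for flat $x$.
\end{theorem}

\begin{proof}
In (a), condition \eqref{stall} with $\gamma=(1+2\eps)\beta$ fails for every $j<s$. So $\cE_k(\gamma)=\sigma^2$, and Theorem \ref{upper} applies. In (b), the maximizing $j<s$ in \eqref{mk} satisfies \eqref{stall} with $\gamma=(1-\eps)\beta$. So $\cE_k(\gamma)>0$, and Theorem \ref{lower} applies.

For $\sigma=0$ we have $E_{j+u}/E_j\le1-u/(s-j)$, and taking $u=\min(k,s-j)$ gives $m_k(x)\le m_k^*$. For flat $x$ the value $m_k^*$ is attained at $j=0$, since $u^{-1}\log\frac s{s-u}$ increases with $u$. In that case $R=S$ in Theorem \ref{lower}, which completes (b).
\end{proof}

Algorithm 1 selects at most $m\le s(n/s)^{\eps/2}$ columns. Thus Theorem \ref{flat} is sharp, and further iterations do not lower its threshold.

\begin{remark}
For flat signals the budget can be raised to its natural limit. Let $\sigma=0$, $|x_i|=1$ on $S$, $s\to\infty$, and $m=2\alpha sL\le(1-2\eps)m_k^*$. Then Theorem \ref{lower} holds for $N\le s(n/s)^{1-\alpha-\eps}$.

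To see this, sum over the at most $3^s$ pairs $(D_0,B)$ in \eqref{cross}, and require that $\pi(B)$ be newly received in a single round. At most $N$ rounds bring new indices, so the $\mathbb Q$-probability is at most $N\,k^{|B|}N^{|D_0|}(n-s)^{-|D|}$. By \eqref{info},
\[
mI(D)/2\le(1+C\eta)\bigl((1-\eps)|B|+\alpha|D_0|\bigr)L .
\]
Since $N=e^{o(m)}$, Step 4 goes through.

The exponent $1-\alpha$ is optimal. By Lemma \ref{rip}, all but $\zeta s$ correct indices have $|\phi_i^\top b|\ge1-\sqrt\zeta$. Given $b$ with $\|b\|^2\le(1+\zeta)s$, a wrong index does so with probability at most $(n/s)^{-\alpha+o(1)}$. So with high probability the $s(n/s)^{1-\alpha+\eps}$ largest correlations include almost all of $S$.
\end{remark}

\section{Computational Complexity and Numerical Examples}
\subsection{Computational Complexity of Algorithm 2}
One iteration of Algorithm 1 compares about $\binom nk$ tuples. The pruning in Algorithm 2 removes most of this cost when $k$ is a moderate fraction of $s$.

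\begin{theorem}\label{time}
Let $\gamma=(1+\eps)\beta$ and $h=\gamma^2k^2/8+\eps$. With high probability, Algorithm 2 uses at most
\[
n\,e^{mh/2+o(m)}=n\exp\Bigl((1+\eps)^2\frac{k^2L^2}{4m}+\frac{\eps m}2+o(m)\Bigr)
\]
arithmetic operations.
\end{theorem}

\begin{proof}
We generate the reachable sets of each size by extending those of the previous size by one index. A set $K$ is extended only if it is reachable and has no good subset. With $U=K\cap S$ and $V=K\setminus S$, this gives $g_T(K)\ge\gamma|K|-h$ and $g_T(U)\le\gamma|U|$. Hence
\begin{equation}\label{listed}
G(T,U,V)\ge\gamma|V|-h .
\end{equation}
By Lemma \ref{few}, on $\Omega$ the set $T$ always has at most $\bar f$ wrong indices, for a deterministic $\bar f=o(s)$. Let $Z$ count the triples with $|T\setminus S|\le\bar f$ and $|V|\le k$ that satisfy \eqref{listed}. By \eqref{count} there are $e^{o(m)}$ pairs $(T,U)$. Since $\theta\gamma\ge L$, \eqref{mgf} and \eqref{count} give
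\[
\mathbb EZ\le e^{o(m)}\sum_{v\le k}e^{vL}\frac{s^v}{v!}\Bigl(\frac ms\Bigr)^ve^{-\theta(\gamma v-h)}\le e^{mh/2+o(m)} .
\]
By Markov's inequality, $Z$ obeys a bound of the same form with high probability. There are at most $2s$ iterations, and each examines at most $nZ$ sets. Sorting these sets and testing their subsets costs $2^k\operatorname{poly}(m)=e^{o(m)}$ operations per set.
\end{proof}

Take $\sigma=0$ and $m=\lceil(1+2\eps)m_k^*\rceil$, so that any given $s$-sparse signal is recovered exactly with high probability. The cost is then at most
\[
n\,(n/s)^{\frac k8\log\frac s{s-k}+O(\eps s)} .
\]
For $k=2$, $s=10$ and small $\eps$, this is $O(n^{1.06})$, against $n^2$ for a search over all pairs. For $k=s/2\to\infty$ it is at most $(n/s)^{0.044s}$, against more than $(n/s)^{s/2}$.

\subsection{Values of the Thresholds}
The table lists $m_k^*/\log(n/s)$. Its entries are evaluations of \eqref{mstar}, not simulations.
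\begin{center}
\begin{tabular}{c|cccc}
 & $k=1$ & $k=2$ & $k=3$ & $k=s-1$\\\hline
$s=3$ & 4.93 & 3.64 & -- & 3.64\\
$s=6$ & 10.97 & 9.87 & 8.66 & 5.58\\
$s=12$ & 22.99 & 21.94 & 20.86 & 8.85
\end{tabular}
\end{center}
The number $m_k^*/(2L)$ is the logarithmic mean of $s$ and $s-k$. It decreases strictly in $k$ and equals $s-k/2+O(k^2/s)$. For $k=s/2\to\infty$, the threshold is about $72\%$ of the $\ell_1$ threshold $2sL$.

Now let $x$ be flat with $\|x\|=1$, and fix $\sigma>0$. Then $u^{-1}\log(E_j/E_{j+u})$ is the average of $1/(y+s\sigma^2)$ over $s-j-u\le y\le s-j$. So \eqref{mk} is attained at $j=0$ and $u=k$, and
\[
m_k(x)=\frac{2k\log(n/s)}{\log\bigl(1+\frac{k}{s-k+s\sigma^2}\bigr)} .
\]
By Theorems \ref{upper} and \ref{lower}, the best squared error at order $k$ drops from $1$ to $0$ at this point. For $k=o(s)$ the threshold is asymptotic to $2(1+\sigma^2)sL$. For $k=s$ it is $2sL/\log(1+\sigma^{-2})$, the information-theoretic threshold of \cite{RXZ}.

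\section{Discussions and Future Research}
In the regime \eqref{regime}, and for flat signals, the three questions of \cite{LS} have the following answers.
\begin{itemize}
\item For fixed $s\ge3$, pairs succeed where OMP and GOMP fail when $m$ lies between $m_2^*$ and $m_1^*$. This interval has width $(1+O(1/s))\log n$, which agrees with the observed growth of the advantage with $n$.
\item The threshold improves strictly with $k$. For $s\to\infty$, it improves by a constant factor exactly when $k$ is proportional to $s$.
\item Above the threshold, the minimal number $\lceil s/k\rceil$ of iterations already finds almost all of the support, and all of it if $s$ is bounded.
\end{itemize}

Some limits should be noted. Theorem \ref{lower} restricts how the matrix is accessed and is not a lower bound on running time. A method that tries every column as a starting point exceeds its budget. Theorem \ref{flat} covers the fixed-size Algorithm 1 only for flat signals, and we do not claim that this algorithm is optimal for others. All results concern one signal at a time, chosen independently of $\Phi$.

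It remains open to find the thresholds of order $k$ when $s$ is proportional to $n$, where the union bounds over subsets of $S$ are no longer negligible. It would also be interesting to treat nonlinear measurements, since the deletion step in Theorem \ref{lower} does not use linearity.

\section{Appendix A: Proof of Lemma \ref{rip}}
We use the following bound \cite[Theorem II.13]{DS}. If an $m\times d$ matrix with $d\le m$ has independent $\mathcal N(0,1/m)$ entries, then with probability at least $1-2e^{-mt^2/2}$ all its singular values lie within $\sqrt{d/m}+t$ of $1$.

Apply it to $\Phi_\Lambda$, where $|\Lambda|\le4s$, with $mt^2/2=fL+s\sqrt L$. By \eqref{count}, the total failure probability over all $F$ is at most $2e^{s-s\sqrt L}$, which tends to zero. By \eqref{regime},
\[
y:=\sqrt{4s/m}+t\le C\bigl(L^{-1/4}+\sqrt{f/s}\bigr).
\]
In particular $y$ is bounded. Hence $\|\Phi_\Lambda^\top\Phi_\Lambda-I\|\le2y+y^2\le\zeta+C\sqrt{f/s}$ for large $n$. \qed

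\end{document}
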